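# Low-Lying Levels of Parametric Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine eigenvalue parametric matrix model returns one eigenvalue of a Hermitian matrix that depends affinely on $p$ input features. These models are universal approximators, although the lowest eigenvalue is always concave. We ask how high in the spectrum the output must lie when the size and norm of the matrices are unrestricted. No fixed level is universal, but the level required grows slowly. We prove that the least level that approximates every polynomial of degree $d\ge2$ arbitrarily well on a ball lies between $1+\max(\lceil p/2\rceil,\lfloor d/2\rfloor)$ and $\lceil p/2\rceil+\lfloor d/2\rfloor$. For functions of Hölder smoothness $\sigma$, the worst-case uniform error at level $k$ has order exactly $k^{-\sigma}$ in every fixed dimension. When the output eigenvalue is required to be nondegenerate, we determine the least level exactly for all $p\le6$, for all $d\le5$, and in infinitely many other cases.

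---

The levels of a quantum system that are easiest to compute and interpret lie at the bottom of its spectrum. They are also the most constrained. Higher levels push a given level down and lower levels push it up, so the ground-state energy is concave in every linear coupling. This matters for the parametric matrix models (PMMs) of Cook, Jammooa, Hjorth-Jensen, Lee and Lee [1]. Their many-body benchmark uses the two lowest eigenvalues of a learned matrix. Their universal approximation theorem uses an interior eigenvalue, and its extension to several features by tensor products does not track where that eigenvalue lies. In this work we ask how many levels must lie beneath the output.

We consider models of the form
$$M(x)=M_0+\sum_{l=1}^p x_lM_l ,$$
where the $M_l$ are $n\times n$ Hermitian matrices and $x$ ranges over the closed unit ball $\mathbb B\subset\mathbb R^p$. The output at *level* $k$ is the $k$th lowest eigenvalue $\lambda_k(x)$, counted with multiplicity. The level is *isolated* if this eigenvalue is simple throughout $\mathbb B$.

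Let $\kappa(p,d)$ be the least $k$ for which every real polynomial of degree at most $d$ is a uniform limit on $\mathbb B$ of outputs at level $k$. The sizes and norms of the matrices are unrestricted. Let $\kappa_{\rm iso}(p,d)$ be the corresponding number for isolated levels. Throughout, $d\ge2$ and
$$q=\lceil p/2\rceil,\qquad r=\lfloor d/2\rfloor,\qquad s=\lceil r/2\rceil .$$

Our main result is the **level theorem**:
$$1+\max(q,r)\ \le\ \kappa(p,d)\ \le\ \kappa_{\rm iso}(p,d)\ \le\ q+r. \tag{1}$$
The two ends differ by less than a factor of two, and they coincide when $p\le2$ or $d\le3$. The upper bound uses matrices of size at most $\binom{p+r}{r}+3pr$.

The costs of degree and dimension therefore add, even though the polynomials have $\binom{p+d}{d}$ independent coefficients. For $p=d=20$, counting parameters shows that the matrices need more than $80{,}000$ rows. The twentieth-lowest eigenvalue nevertheless suffices.

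Our second result is the **rate theorem**. For $\sigma>0$, let $\mathcal H^\sigma$ be the unit ball of the Hölder space $C^\sigma(\mathbb R^p)$. There are positive constants $A,A'$, depending only on $p$ and $\sigma$, such that for every $k\ge1$,
$$A\,k^{-\sigma}\ \le\ \sup_{f\in\mathcal H^\sigma}\ \inf_M\ \max_{x\in\mathbb B}|f(x)-\lambda_k(x)|\ \le\ A'k^{-\sigma}. \tag{2}$$
Thus no fixed level is universal, however large the matrices are. The exponent, however, does not deteriorate with the number of features. For $1$-Lipschitz functions, level $O(p/\epsilon)$ gives error $\epsilon\le1$, with an absolute implied constant.

A low level is also compatible with a small matrix. For fixed $p\ge2$, all polynomials of degree $d$ can be approximated at level $O(d)$ with size $O(d^{p/2})$, and both orders are optimal. The upper bound in Eq. (2) is then attained with size $O(k^{p/2})$.

Our third result is the **isolated level theorem**. Let $j_*$ be the largest integer $0\le j\le q-1$ for which $\binom{s+j-1}{j}$ is odd. Let $e_*$ be the least nonnegative integer for which $2^{q-1}$ divides $s+e_*$. Then
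$$r+1+j_*\ \le\ \kappa_{\rm iso}(p,d)\ \le\ r+1+\min(q-1,e_*). \tag{3}$$
In particular, $\kappa_{\rm iso}=q+r$ whenever $\binom{s+q-2}{q-1}$ is odd, which includes all $d\le5$. Checking $s$ modulo $4$ shows that the two bounds also agree for all $p\le6$. Table 1 lists the first values.

| Features | $d=2,3$ | $4,5$ | $6,7$ | $8,9$ | $10,11$ | $12,13$ | $14,15$ |
|---|---|---|---|---|---|---|---|
| $p=1,2$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $p=3,4$ | 3 | 4 | 4 | 5 | 7 | 8 | 8 |
| $p=5,6$ | 4 | 5 | 6 | 7 | 7 | 8 | 8 |

**Table 1. The least isolated level $\kappa_{\rm iso}(p,d)$.** All entries are exact.

The construction has a simple physical picture. We couple the output state to a large bath of oscillator states above it. The perturbed eigenvector then contains every monomial of degree at most $r$. The bath also causes a large energy shift, but rotational symmetry makes this shift a function of $|x|$ alone. A short chain with only $q+r-1$ states below the output cancels it exactly. Small changes in the couplings then produce any desired Taylor polynomial.

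We know of no earlier estimate of the level needed for approximation. O'Reilly and Chandrasekaran [2] bound the matrix size needed to approximate convex functions by an extreme eigenvalue. Shtoff [3] studies the $k$th eigenvalue as a learning model and quotes Ref. [1] for the universality of interior eigenvalues. Equation (2) shows that $k$ must be allowed to grow in that statement. Every real polynomial has a symmetric determinantal representation [4], and size $d^{p/2}$ is known for determinantal representations without symmetry or spectral ordering [5]. The closest analogue of our degree bound is due to Dym, Helton and McCullough [6], who bound the degree of a noncommutative polynomial by the signature of its Hessian.

Several of our tools are borrowed. Section S3 uses the classical sign characteristic of a Hermitian pencil [7]. The sum-of-squares identity in Section S2 is an explicit dual form of Johnston's construction of subspaces with nonpositive partial transpose [8]. Equation (3) uses Hurwitz–Radon matrices and the Hopf–Stiefel parity argument [9].

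We have determined the necessary level to within a factor of two, and the resulting approximation rate up to constants. These results concern the expressive power of eigenvalue outputs. The norms of our matrices diverge as the error tends to zero, and we make no claim about training. The level needed under a norm constraint remains open, as do the exact values in the cases where our bounds differ.

# Methods

A *pencil* is a Hermitian matrix that depends affinely on real variables. We use repeatedly that the inertia of a Hermitian block matrix is the inertia of an invertible diagonal block plus that of its Schur complement. Appending a sufficiently negative diagonal entry raises the level of an output by one without changing the output.

## S1 Properties of Realizations

A *realization* is a pencil
$$L(x)=\begin{pmatrix}a(x)&b(x)^\dagger\\ b(x)&C(x)\end{pmatrix}$$
with $a$ scalar and $C(0)$ invertible. Its *index* is the number of negative eigenvalues of $C(0)$. Near $x=0$ we define its *value* and *state* by
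$$g_L=a-b^\dagger C^{-1}b,\qquad u_L=\begin{pmatrix}1\\-C^{-1}b\end{pmatrix}.$$
We say that $L$ *carries* the monomial $x^\alpha$ if some entry of $u_L$ is $cx^\alpha+O(|x|^{|\alpha|+1})$ with $c\ne0$.

Two realizations can be *glued* by adding their entries $a$, stacking their vectors $b$, and taking the direct sum of their blocks $C$. Values and indices add, and the result carries every monomial carried by either part.

We start by converting values into eigenvalues. Suppose that $C$ is invertible throughout $\mathbb B$, with $K$ negative eigenvalues. Put
$$M_\Lambda=\begin{pmatrix}a&\Lambda b^\dagger\\ \Lambda b&\Lambda^2C\end{pmatrix}. \tag{S1}$$
For bounded $\mu$ and large $\Lambda$, the lower block of $M_\Lambda-\mu$ is invertible with $K$ negative eigenvalues. Its Schur complement is
$$a-\mu-b^\dagger(C-\mu\Lambda^{-2})^{-1}b,$$
which tends uniformly to $g_L-\mu$. Now take $\mu=g_L(x)\pm\epsilon$. For large $\Lambda$, exactly one eigenvalue lies between these two numbers, and exactly $K$ lie below them. Hence $g_L$ is a uniform limit of outputs at the isolated level $K+1$.

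Next we prove a **perturbation lemma**. *Let $L$ have index $K$ and value $O(|x|^{d+1})$. Suppose that every monomial of degree at most $d$ is a product of two carried monomials and at most one further variable. Then every polynomial $P$ of degree at most $d$ is a uniform limit on $\mathbb B$ of outputs at the isolated level $K+1$, with matrices of the same size as $L$. It is also the degree-$d$ Taylor polynomial of the value of a realization of that size.*

For realizations $L'$ near $L$, let $\Theta(L')$ be the degree-$d$ Taylor polynomial of $g_{L'}$ at zero. This map is smooth and $\Theta(L)=0$. The derivative of $g_L$ in the direction of a pencil $E$ is $u_L^\dagger Eu_L$.

By choosing $E$ supported on the entries $(i,j)$ and $(j,i)$, we obtain any function
$$\ell(x)\operatorname{Re}(\zeta\,\bar u_iu_j),\qquad \zeta\in\mathbb C,\quad \ell\in\{1,x_1,\dots,x_p\},$$
where $u_i$ are the entries of $u_L$. By hypothesis, every monomial of degree at most $d$ is the lowest-order part of such a function. Downward induction on degree shows that the derivative of $\Theta$ is surjective.

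Choose a compact neighborhood $\mathcal N$ of $L$ in which all lower blocks are invertible, with $K$ negative eigenvalues, on one fixed closed ball about zero. By the implicit function theorem, $\Theta(\mathcal N)$ contains a neighborhood of zero. Multiplying a realization by a positive constant multiplies its value by that constant, which proves the last assertion.

For a sufficiently small fixed $c>0$, all the polynomials $c\eta^dP(x/\eta)$ with $0<\eta\le1$ lie in $\Theta(\mathcal N)$. Choose preimages $L_\eta\in\mathcal N$. Their Taylor remainders are uniformly bounded by compactness. The realization
$$(c\eta^d)^{-1}L_\eta(\eta x)$$
therefore has value $P(x)+O(\eta)$ on $\mathbb B$. For small $\eta$, its lower block is invertible on $\mathbb B$ with $K$ negative eigenvalues. Applying Eq. (S1) completes the proof.

## S2 Construction at a Low Level

In this section we prove the upper bounds in Eqs. (1) and (3). We build a realization whose value is identically zero and which carries every monomial of degree at most $r$.

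### S2.1 The oscillator bath

Take $p$ harmonic oscillators and keep the states $|\alpha\rangle$ with at most $r$ quanta in total. On this space of dimension $\binom{p+r}{r}$, let $X(x)$ be the compression of $\sum_lx_l(a_l+a_l^\dagger)$. With the vacuum as first basis vector,
$$F_r(x)=I-X(x)$$
is a realization of index zero. Its value is $1/\langle0|(I-X)^{-1}|0\rangle$, and its state is this value times $(I-X)^{-1}|0\rangle$. In the Neumann series, the component along $|\alpha\rangle$ begins with $|\alpha|!\,x^\alpha/\sqrt{\alpha!}$. Hence $F_r$ carries every monomial of degree at most $r$.

Starting from the vacuum, $X(x)$ excites only the oscillator in the direction of $x$. On that invariant subspace it acts as $|x|T$, where $T$ is the tridiagonal matrix on sites $0,\dots,r$ with zero diagonal and $T_{j-1,j}=T_{j,j-1}=\sqrt j$. The value of $F_r$ is therefore $\chi_r(|x|)$, where $\chi_r(t)$ is the Schur complement of $I-tT$ onto site $0$.

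There are $s$ odd sites and $r-s+1$ even sites. Let $R$ be the block of $T$ with odd rows and even columns. Eliminating the odd sites first shows that $\chi_r(t)$ is also the Schur complement onto site $0$ of
$$I-t^2R^\dagger R. \tag{S2}$$

### S2.2 A sum-of-squares identity

To cancel this value we need matrices $B(x)$ and $D(x)$, linear in the real variables $x$, such that
$$|x|^2I_s=B(x)^\dagger B(x)-D(x)^\dagger D(x). \tag{S3}$$
Only the rows of $B$ will contribute to the index. We show that $s+q-1$ rows suffice.

Pair the coordinates of $x$ into complex numbers $z_0,\dots,z_{q-1}$, adding a zero coordinate if $p$ is odd. For $w=(w_0,\dots,w_{s-1})\in\mathbb C^s$ and $0\le j\le q+s-2$, put
$$c_j=\sum_{a+b=j}z_aw_b,\qquad \omega_j=(2q)^{j^2}.$$
The diagonal terms of $\sum_j\omega_j|c_j|^2$ are $\omega_{a+b}|z_a|^2|w_b|^2$. Each cross term comes from indices with $a+b=a'+b'=j$ and $h=a'-a\ge1$. With $U=\bar z_{a'}w_b$ and $V=\bar z_aw_{b'}$, it equals
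$$2\omega_j\operatorname{Re}(U\bar V)=(2q)^{-h^2}\Big(\big|\sqrt{\omega_{j+h}}\,U+\sqrt{\omega_{j-h}}\,V\big|^2-\omega_{j+h}|U|^2-\omega_{j-h}|V|^2\Big).$$
Since $a'+b=j+h$ and $a+b'=j-h$, the two subtracted quantities are themselves diagonal terms.

A given diagonal term is subtracted at most $q-1$ times, because the other $z$ index determines the cross term. Each subtraction removes at most a fraction $1/(2q)$ of it. At least half of every diagonal term remains. As $\omega_j\ge1$, the expression
$$2\sum_j\omega_j|c_j|^2-|x|^2|w|^2$$
is a sum of squared moduli of linear combinations of the $ps$ products $x_lw_b$. It can thus be written as $|D(x)w|^2$, where $D$ has at most $ps$ rows. Setting $(B(x)w)_j=\sqrt{2\omega_j}\,c_j$ gives Eq. (S3).

There is a second solution with $s+e_*$ rows. Since $p-1\le2q-1$, there are anticommuting Hermitian involutions $\Gamma_2,\dots,\Gamma_p$ of size $2^{q-1}$. The matrix $B_0=x_1I+i\sum_{l\ge2}x_l\Gamma_l$ satisfies $B_0^\dagger B_0=|x|^2I$. Take a direct sum of copies of $B_0$ with total size $s+e_*$, keep its first $s$ columns, and set $D=0$.

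### S2.3 Cancellation

Choose the solution of Eq. (S3) in which $B$ has $s+e$ rows, where $e=\min(q-1,e_*)$. Define
$$N_r(x)=\begin{pmatrix}-I&R^\dagger B^\dagger&R^\dagger D^\dagger\\ BR&-I&0\\ DR&0&I\end{pmatrix},$$
with the first block indexed by the even sites and site $0$ placed first. Eliminating the last two blocks gives $-I+|x|^2R^\dagger R$. By Eq. (S2), the value of $N_r$ is $-\chi_r(|x|)$. Its index is $(r-s)+(s+e)=r+e$.

Gluing $F_r$ and $N_r$ gives value zero, index $r+e$, and size at most $\binom{p+r}{r}+3pr$. Since $d\le2r+1$, every monomial of degree at most $d$ is a product of two monomials of degree at most $r$ and at most one variable. The perturbation lemma yields
$$\kappa_{\rm iso}(p,d)\le r+1+e\le q+r .$$

## S3 Lower Bound from the Degree

We first prove a **crossing lemma**. *Let $J$ and $H$ be Hermitian, with $J$ invertible, and let $\Pi$ project onto the negative spectral subspace of $J$. Suppose that distinct real numbers $t_i$ and nonzero vectors $\psi_i$ satisfy*
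$$(J+t_iH)\psi_i=0,\qquad t_i\,\psi_i^\dagger H\psi_i\ge0 .$$
*Then the vectors $\Pi\psi_i$ are linearly independent.*

The $\psi_i$ are eigenvectors of $J^{-1}H$ with distinct eigenvalues $-1/t_i$, so they are independent. We also have
$$\psi_i^\dagger J\psi_j=-t_j\psi_i^\dagger H\psi_j=-t_i\psi_i^\dagger H\psi_j .$$
This quantity vanishes for $i\ne j$ and is nonpositive for $i=j$. Thus $J$ is nonpositive on the span of the $\psi_i$. It is positive definite on $\ker\Pi$, so $\Pi$ is injective on that span. This proves the lemma.

We deduce an **oscillation bound**. *If $\lambda_k$ has strictly alternating signs at $2m+1$ successive points of a line, beginning with a positive sign, then $k\ge m+1$.*

Write the pencil on the line as $J+tH$, with the points at $0=\tau_0<\dots<\tau_{2m}$. Adding a small multiple of $I$ makes $J$ invertible and preserves the signs. Let $t_i$ be the last zero of $\lambda_k$ in $(\tau_{2i-1},\tau_{2i})$.

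If $H$ were negative definite on $\ker(J+t_iH)$, first-order degenerate perturbation theory [10] would make every eigenvalue that vanishes at $t_i$ negative just after $t_i$. But $\lambda_k$ is positive there. Hence this kernel contains a nonzero $\psi_i$ with $\psi_i^\dagger H\psi_i\ge0$. By the crossing lemma, $J$ has at least $m$ negative eigenvalues. Its $k$th eigenvalue is positive, so $k\ge m+1$.

The Chebyshev polynomial of degree $2r$ in $x_1$ takes the values $1,-1,\dots,1$ at $2r+1$ points of a diameter of $\mathbb B$. Any output within distance less than $1$ of it has level at least $r+1$. This proves $\kappa(p,d)\ge r+1$.

## S4 Lower Bound from the Number of Input Features

In this section we show that $|x|^2$ can be a uniform limit of outputs at level $k$ only if $k\ge q+1$. The difficulty is that large matrices might have level crossings in every small ball. We first find a ball, of radius independent of the matrix size, on which the inertia is constant.

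### S4.1 A ball without crossings

The precise statement is as follows. *For all $p$ and $K$ there is $\rho>0$ with the following property. Let $L$ be a pencil of any size with $\det L\not\equiv0$ and with at most $K$ nonpositive eigenvalues at each point of $[-2,2]^p$. Then $L$ is invertible on some closed ball of radius $\rho$ in $[-1,1]^p$.*

Let $V$ be the intersection of the positive spectral subspaces of $L$ at the vertices of $[-2,2]^p$. Its codimension is at most $2^pK$. The compression $L_V$ is positive definite at the vertices and hence on the whole cube. Put $h=\det L/\det L_V$. We claim that on each axis-parallel segment across $[-1,1]^p$,
$$\max|h'|\le A_{p,K}\max|h|. \tag{S4}$$

Write $L=J+tH$ on the segment, with $|t|\le1$, and let $n$ be its size. We may assume that $J$ is invertible, by proving Eq. (S4) for $L+\delta I$ with the same $V$ and letting $\delta\downarrow0$. Then
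$$h(t)=\text{const}\cdot\frac{\prod_i(1-\alpha_it)}{\prod_i(1-\beta_it)},$$
where the $\alpha_i$ are the roots of $\det(zJ+H)$ and the $\beta_i$ are those of $\det(zJ_V+H_V)$. Since $L_V$ is positive definite for $|t|\le2$, the $\beta_i$ are real and lie in $(-\frac12,\frac12)$.

For real $z$ away from the roots, let $\nu(z)$ count the negative eigenvalues of $zJ+H$, and let $m(z)$ count the real $\alpha_i$ greater than $z$. Passing a root changes $\nu$ by at most the multiplicity of that root. Moreover $\nu(+\infty)\le K$ and $\nu(-\infty)\ge n-K$. There are consequently at least $\nu(z)-K$ real roots above $z$ and at least $n-K-\nu(z)$ below it. Thus
$$|m(z)-\nu(z)|\le K.$$

For the compression, the two corresponding counts agree, $m_V=\nu_V$. Interlacing gives $|\nu-\nu_V|\le2^pK$. Therefore
$$|m(z)-m_V(z)|\le K',\qquad K'=(2^p+1)K .$$
In every real interval, the numbers of $\alpha_i$ and $\beta_i$ differ by at most $2K'$. In particular, at most $3K'$ of the $\alpha_i$, real or not, lie outside $[-\frac12,\frac12]$. We can thus write
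$$h=Qe^\varphi,\qquad \varphi(t)=\int_{[-1/2,\,1/2]}\log(1-zt)\,d\theta(z).$$
Here $Q$ is a polynomial of degree at most $3K'$, and the signed measure $\theta$ gives every interval a mass of modulus at most $2K'$. Integration by parts bounds $\varphi$ and $\varphi'$ on $[-1,1]$ by an absolute multiple of $K'$. Markov's inequality, $\max|Q'|\le(\deg Q)^2\max|Q|$, now gives Eq. (S4).

It follows that $|\nabla h|\le\sqrt p\,A_{p,K}\max|h|$ on $[-1,1]^p$. So $h$ has no zero in the cube within a fixed distance of a point where $|h|$ is largest. That region contains the required ball.

### S4.2 Curvature

Suppose that $\big|\lambda_k(x)-|x|^2\big|<\epsilon$ on $\mathbb B$. The pencil
$$L(x)=\begin{pmatrix}M(x)+\epsilon I&x^T\otimes I\\ x\otimes I&I\end{pmatrix}$$
has the same numbers of negative and zero eigenvalues as $M(x)+(\epsilon-|x|^2)I$. It therefore has at most $k-1$ nonpositive eigenvalues. An arbitrarily small increase of $\epsilon$ ensures that $\det L(0)\ne0$.

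Apply Section S4.1 to a rescaled cube inside $\mathbb B$. We obtain a ball, with center $y$ and radius $\rho=\rho(p,k)$, on which the inertia of $L$ is constant. Hence there is $j\le k$ such that, throughout this ball,
$$\lambda_{j-1}(x)<|x|^2-\epsilon<\lambda_j(x)<|x|^2+\epsilon ,$$
where $\lambda_0=-\infty$.

If $\epsilon<\rho^2/4$, the function $\lambda_j(x)-|x|^2+\frac12|x-y|^2$ is smaller at $y$ than anywhere on the boundary. At an interior minimum $x_0$ we get
$$\lambda_j(x_0+tv)+\lambda_j(x_0-tv)-2\lambda_j(x_0)\ge t^2 \tag{S5}$$
for every unit vector $v$ and all small $t$.

Let $\psi_1,\dots,\psi_j$ be orthonormal eigenvectors for the lowest $j$ eigenvalues at $x_0$. The conditions
$$\psi_i^\dagger\Big(\sum_lv_lM_l\Big)\psi_j=0,\qquad i<j,$$
are $2(j-1)$ real linear equations in $v$. If $p>2(k-1)$, they have a unit solution.

Along that direction, the compression of $M$ to these $j$ vectors is block diagonal, with $\psi_j$ forming its own block. Because $\lambda_{j-1}(x_0)<\lambda_j(x_0)$, its largest eigenvalue for small $t$ is the affine function $\psi_j^\dagger M(x_0+tv)\psi_j$. By the min–max principle this function bounds $\lambda_j$ from above, with equality at $t=0$. This contradicts Eq. (S5).

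Arbitrarily accurate approximation therefore requires $p\le2(k-1)$, which is $k\ge q+1$. Together with Sections S2 and S3, this completes the proof of the level theorem.

## S5 Lower Bound for Isolated Levels

We now apply the crossing lemma to all lines through the origin at once. Let
$$f(x)=|x|^2\prod_{i=1}^{r-1}\big(|x|^2-i^2/r^2\big),\qquad \tau_i=\frac{2i-1}{2r}\quad(1\le i\le r).$$
The polynomial $f$ has degree $2r$ and vanishes at zero. Its sign alternates on the spheres of radii $\tau_1,\dots,\tau_r$ and is positive on the last. Suppose that an isolated level $\lambda_k$ approximates $f$ sufficiently well.

Choose $\mu$ just below $\lambda_k(0)$ if $r$ is even, and just above it if $r$ is odd. Then $\lambda_k-\mu$ has the sign of $f$ on each of the spheres. The matrix $J=M(0)-\mu I$ is invertible, with $k-1$ or $k$ negative eigenvalues respectively. In both cases this number is
$$K=k-1-r+2s.$$
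Let $\Pi$ project onto the corresponding subspace, which we identify with $\mathbb C^K$.

For even $r$, let $I_1,\dots,I_s$ be the intervals $[\tau_1,\tau_2],[\tau_3,\tau_4],\dots$. For odd $r$, use $[0,\tau_1],[\tau_2,\tau_3],\dots$. On every ray, $\lambda_k-\mu$ is negative at the start of each interval and positive at its end.

Since the level is isolated, $\lambda_k$ is smooth. Since $\mathbb B$ is contractible, there is a continuous unit eigenvector $\psi(x)$ for $\lambda_k$. For $v\in S^{p-1}$ define
$$W_i(v)=\operatorname{conv}\big\{\Pi\psi(tv):\ t\in I_i,\ \lambda_k(tv)=\mu,\ \partial_t\lambda_k(tv)\ge0\big\}.$$
These sets are nonempty and convex, and each map $W_i$ has compact graph.

The crossing lemma with $H=\sum_lv_lM_l$ applies simultaneously to all these crossings on the rays through $v$ and $-v$. On the second ray, both the line parameter and the derivative change sign, so their product stays nonnegative. Convex combinations drawn from disjoint groups of independent vectors are independent. Hence any $2s$ vectors, one chosen from each $W_i(v)$ and each $W_i(-v)$, are independent.

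We use Cellina's approximate selection theorem [11] in the following form. A map from a compact metric space to nonempty convex subsets of a Euclidean space, with compact graph, admits continuous functions whose graphs lie in any prescribed neighborhood of its graph. Let $w_i$ be such functions for the $W_i$. For small enough neighborhoods, the $2s$ vectors $w_i(v),w_i(-v)$ are independent for every $v$. Otherwise a convergent subsequence would give a dependent choice from the sets themselves.

Now work over $\mathbb{RP}^{p-1}$, with tautological real line bundle $\xi$. The vectors $w_i(v)+w_i(-v)$ span $s$ trivial complex line bundles. The vectors $w_i(v)-w_i(-v)$ span $s$ copies of $\xi\otimes\mathbb C$. The orthogonal complement of their sum in the trivial bundle $\mathbb C^K$ has real rank $2(K-2s)=2(k-1-r)$.

By the Whitney product formula [12], the total Stiefel–Whitney class of this complement is
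$$(1+a)^{-2s}=\sum_{j\ge0}\binom{s+j-1}{j}a^{2j}\qquad\text{in }\mathbb F_2[a]/(a^p).$$
Since $2j_*\le p-1$, its component of degree $2j_*$ is nonzero. Stiefel–Whitney classes vanish above the rank, so $k-1-r\ge j_*$. Together with Section S2, this proves the isolated level theorem.

## S6 Matrix Size and Approximation Rates

### S6.1 Optimal size at a low level

We show that, for fixed $p\ge2$, level $O(d)$ and size $O(d^{p/2})$ can be achieved together. Factoring monomials through two smaller sets follows the idea of Ref. [5].

For even $p$, split $x=(x',x'')$ into equal halves. Glue the realizations $F_d(x')$, $N_d(x')$, $F_d(x'')$ and $N_d(x'')$ of Section S2. The result has value zero, index $O(d)$ and size $O(d^{p/2})$. It carries all monomials of degree at most $d$ in either half, so the perturbation lemma applies.

For odd $p$, write $x=(x',x'',y)$ with $y$ scalar and $x',x''$ of equal length. Put $m=\lceil\sqrt d\,\rceil$. Attach a copy of $F_d(x')$ to each site of the chain $F_m(y)$, identifying its vacuum with that site and keeping the diagonal entry equal to $1$. In the same way, attach copies of $F_d(x'')$ to the sites of $F_d(y)$ divisible by $m$.

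These two realizations have index zero and size $O(d^{p/2})$. By the Neumann series they carry, respectively, $y^i(x')^\alpha$ for $i\le m$ and $y^{mj}(x'')^\beta$ for $mj\le d$, whenever $|\alpha|,|\beta|\le d$. Every monomial of degree at most $d$ is a product of one of each kind.

It remains to cancel their values. The first value is $\phi(|x'|,y)$, where $\phi(t,y)$ is analytic and even in $t$. By the case $p=2$ and the last assertion of the perturbation lemma, some realization $L_0+tL_1+yL_2$ of size $O(d)$ has value $-\phi$ through order $d$. Choose a linear Hermitian matrix $\Gamma(x')$, of size depending only on $p$, with $\Gamma(x')^2=|x'|^2I$. Form
$$(L_0+yL_2)\otimes I+L_1\otimes\Gamma(x')$$
and keep only one basis vector from its first block. Since $\phi$ is even in $t$, the value is $-\phi(|x'|,y)+O(|x|^{d+1})$. The size, and hence the index, is $O(d)$. Cancel the second value in the same way, glue the four realizations, and apply the perturbation lemma.

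The order of the level is optimal by Eq. (1). For the size, choose $\binom{p+d}{d}$ points of $\mathbb B$ at which polynomials of degree at most $d$ take arbitrary values. The outputs at these points form a semialgebraic function of $(p+1)n^2$ real parameters. Its image can be dense only if
$$(p+1)n^2\ge\binom{p+d}{d}.$$

### S6.2 Rates

Jackson's theorem [13] approximates every $f\in\mathcal H^\sigma$ on $[-1,1]^p$ by a polynomial of degree at most $d$, with uniform error $O_{p,\sigma}(d^{-\sigma})$. For $k>q$, take $d=2(k-q)+1$ and apply Eq. (1). For bounded $k$, use the zero matrix. This gives the upper bound in Eq. (2). For $p\ge2$, using Section S6.1 with $d$ a small multiple of $k$ gives the same rate with size $O(k^{p/2})$.

For the lower bound, the function $Ak^{-\sigma}\cos(2\pi kx_1)$ belongs to $\mathcal H^\sigma$ when $A=A(p,\sigma)$ is small enough. It takes alternating extreme values, beginning with a positive one, at the $2k+1$ points $(i/2k,0,\dots,0)$. An output with error less than $Ak^{-\sigma}$ would have the same signs there. By the oscillation bound its level would be at least $k+1$. This proves the rate theorem.

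Finally, Newman and Shapiro [14] proved that a $1$-Lipschitz function on $\mathbb B$ has polynomial approximations of degree $d$ with uniform error $O(p/d)$, with an absolute constant. Equation (1) then gives error $\epsilon\le1$ at level $O(p/\epsilon)$.
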